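\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled]{algorithm2e}
\usepackage[compact]{titlesec}

\newcommand{\greedy}{\textnormal{\textsc{Greedy}}}
\newcommand{\breakeven}{\textnormal{\textsc{BreakEven}}}
\newcommand{\Raise}{\textnormal{\textsc{Raise}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\title{Submodular Cover with Random Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Run to completion, the submodular greedy heuristic is a $(1+\ln\Delta)$-approximation for submodular cover, where $\Delta$ bounds the value of a single element. We keep the function adversarial, draw the weights independently from non-increasing densities, and compare the expected weight of the output with the expected optimum. We show that:
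$(1)$ the worst ratio of greedy in this model is $(\frac12+o(1))\ln\Delta$;
$(2)$ a different greedy based algorithm has ratio $(0.4072\ldots+o(1))\ln\Delta$;
$(3)$ the latter constant is optimal already for uniformly distributed weights. This holds unconditionally in the value oracle model, and for Set Cover under the Unique Games Conjecture and $NP\not\subseteq BPP$.
\end{abstract}

\section{Introduction}

Submodular functions model coverage, and more generally any benefit to which an element contributes less as more has been chosen. Let $E$ be a set of $n$ elements. For $f:2^E\to\mathbb{R}$, $A\subseteq E$ and $e\in E$, write $f_A(e)=f(A\cup\{e\})-f(A)$ and $f(e)=f(\{e\})$. The function is \emph{monotone} and \emph{submodular} if $f_A(e)\geq f_B(e)\geq 0$ whenever $A\subseteq B$.

This note concerns the \emph{submodular cover} problem. Its input $(E,f,w)$ consists of positive weights $w$ and a value oracle for an integer valued monotone submodular function $f$ with $f(\emptyset)=0$. A set $S$ is a \emph{cover} if $f(S)=f(E)$. We seek a cover minimizing $w(S)=\sum_{e\in S}w(e)$, and denote the minimum by $\OPT$. Throughout, $\Delta\geq3$ is an integer such that $f(e)\leq\Delta$ for all $e\in E$. In Set Cover, the elements of $E$ are sets of at most $\Delta$ points and $f$ counts the covered points.

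The greedy heuristic repeatedly selects an element maximizing $f_A(e)/w(e)$. It is a $(1+\ln\Delta)$-approximation, as shown for Set Cover by Lov\'asz \cite{Lo75} and Chv\'atal \cite{Ch79}, and in general by Wolsey \cite{Wo82}. The leading constant $1$ cannot be improved under standard complexity assumptions \cite{Fe98,Tr01,DS14}.

Kulik, Schwartz and Shachnai \cite{KSS21} studied the same heuristic through its \emph{value function} $V(u)$, the value collected after spending weight $u$. Their \emph{bounding function} shows that greedy beats its classic guarantee when a good solution $X$ splits into parts of unequal density. They gave two applications to the knapsack constraint, and both have since been sharpened \cite{JCZYC26,BXB26}. The covering ratio is governed by the tail of $V$. There, the bounding function equals $f(X)-C\exp(-u/w(X))$, and the partition affects only the factor $C$. In this analysis, then, unequal densities give greedy a head start but do not change its rate of convergence.

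The simplest source of unequal densities is randomness in the weights. We ask whether random weights change the rate itself, that is, the constant in front of $\ln\Delta$, and whether greedy remains the best algorithm.

Fix a noise level $\sigma\in(0,1]$. We say that the weights are \emph{$\sigma$-random} if the variables $w(e)^{1/\sigma}$ are independent and each has a non-increasing density on $(0,\infty)$. The main example is a smoothed instance in the spirit of \cite{ST04}: an adversary chooses $f$ and nominal weights $b(e)$, and then $w(e)=b(e)\cdot U_e^{\sigma}$ for independent $U_e$ uniform in $(0,1)$. For $\sigma=1$ the definition includes uniform weights on $(0,b(e))$ and exponential weights with arbitrary means.\footnote{It matters that the noise can be close to $0$. If its support starts at $a>0$, the adversary can make so many copies of each element $e$ that the lightest copy weighs almost exactly $a\cdot b(e)$.} The function $f$ is fixed before the weights are drawn, and the algorithm sees the weights. An algorithm has \emph{ratio} $\rho$ if it always returns a cover $A$ and $\E[w(A)]\leq\rho\cdot\E[\OPT]$.

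Random costs on a fixed combinatorial structure were studied by Dyer, Frieze and McDiarmid \cite{DFM86} for linear programs, and by McDiarmid \cite{Mc86} for greedy on hereditary systems. Closest to our question is the work of Rubinstein and Zhao \cite{RZ22}, who randomize the budget in submodular maximization and prove that greedy stays optimal. Balkanski, Chatzitheodorou and Sentenac \cite{BCS26} analyze greedy for maximum coverage on random set systems. We are not aware of an earlier leading constant below $1$ for arbitrary set systems with random weights.

The answer involves two constants,
\[
\alpha_\sigma=\Big(\frac{\sigma}{1+\sigma}\Big)^{\sigma}
\qquad\text{and}\qquad
\kappa_\sigma=\max_{z>0}\frac{(1-\ee^{-z})^{1+\sigma}}{z}.
\]
They satisfy $\kappa_\sigma<\alpha_\sigma<1$, because $\alpha_\sigma$ is the maximum of the derivative of $(1-\ee^{-z})^{1+\sigma}$. In particular, $\alpha_1=\frac12$ and $\kappa_1=0.40726\ldots$. Our first result determines the leading constant of greedy.

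\begin{thm}
\label{thm:greedy}
For $\sigma$-random weights, $\greedy$ has ratio $1+\alpha_\sigma\ln\Delta$. There are Set Cover instances with $\sigma$-random weights on which its expected weight is at least $(\alpha_\sigma-o(1))\ln\Delta\cdot\E[\OPT]$ as $\Delta\to\infty$.
\end{thm}

The proof appears in Section~\ref{sec:greedy}. Our main result is that greedy can be beaten.

\begin{thm}
\label{thm:main}
For $\sigma$-random weights, there is a deterministic algorithm for submodular cover with ratio $\kappa_\sigma\ln\Delta+8\sqrt{\ln\Delta}$. It is given $\sigma$ but not the distributions, and uses $O\big(n\sqrt{\ln\Delta}\cdot\ln(\Delta w_{\max}/w_{\min})\big)$ oracle calls and operations on real numbers.\footnote{Here $w_{\max}$ and $w_{\min}$ are the extreme weights. Operations are exact, and include $\exp$, $\ln$ and solving the one-variable equation \eqref{eq:raise}, which is quadratic for $\sigma=1$.}
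\end{thm}

The idea is easiest to see for uniform weights. Fix all weights but that of $e$. The optimum takes $e$ when $w(e)$ is below some threshold $t$, at an expected cost proportional to $t^2/2$. Greedy, in effect, makes $e$ a rising offer $\theta$ and selects it once $w(e)\leq\theta$. The classic analysis charges an unselected optimal element at rate $\theta$ as the logarithm of its marginal value decreases. This charge is paid only if $\theta<w(e)<t$, so its expected rate is proportional to $\theta(t-\theta)\leq t^2/4$. This explains the factor $\frac12$. It also shows that the bad case is an offer which reaches $t/2$ early and stays there. Our algorithm starts with offers that are low relative to the gain from the element, and later spends the expected savings to keep the offer rising. The details are in Section~\ref{sec:algorithm}.

Finally, we show in Section~\ref{sec:lower} that $\kappa_\sigma$ is the right constant in three senses.

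\begin{thm}
\label{thm:lower}
Let $w(e)=U_e^\sigma$ for all $e\in E$. For every $\delta>0$ and all sufficiently large $\Delta$ the following hold.
\begin{enumerate}
\item No randomized algorithm for submodular cover making at most $2^{\sqrt n}$ oracle calls has ratio $(\kappa_\sigma-\delta)\ln\Delta$. The hard instances have $n=\Theta(\ln^8\Delta)$.
\item Let $\mathrm{LP}$ be the value of the standard relaxation of Set Cover. The supremum of $\E[\OPT]/\E[\mathrm{LP}]$ over systems with sets of size at most $\Delta$ lies between $(\kappa_\sigma-\delta)\ln\Delta$ and $(\kappa_\sigma+\delta)\ln\Delta$.
\item Assuming the Unique Games Conjecture and $NP\not\subseteq BPP$, no randomized polynomial time algorithm has ratio $(\kappa_\sigma-\delta)\ln\Delta$ for Set Cover with sets of size at most $\Delta$.
\end{enumerate}
\end{thm}

We do not determine the best constant for other specific distributions, such as exponential weights.

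Several of our tools are borrowed. The charging scheme is that of \cite{Ch79,Wo82}, and scanning with geometric thresholds follows \cite{BV14}. Integrating over one weight up to its critical value is familiar from auction theory \cite{My81}, and posted prices for elements with random costs appear in \cite{BH16}. The oracle bound adapts the hidden set constructions of \cite{NW78,Vo13}. The hardness reduction applies the pairwise independence method of Austrin and Mossel \cite{AM09} to hypergraph vertex cover (compare \cite{BK10}), and then reduces degrees by sampling, as in \cite{Tr01}. The main new ingredients are the rule for raising offers, its analysis in Lemma~\ref{lem:loss}, and a separate clock for each element.

\section{Greedy under Random Weights}
\label{sec:greedy}

From now on we write $p=1+\sigma$, $\alpha=\alpha_\sigma$, $\kappa=\kappa_\sigma$, $x_e=w(e)^{1/\sigma}$ and $(a)_+=\max\{a,0\}$. Thus $\int_0^t w(e)\,dx_e=t^p/p$. Elements with $f(e)=0$ are discarded, and ties are broken by a fixed order.

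A vector $y\in\mathbb{R}_{\geq0}^E$ is a \emph{fractional cover} if
\begin{equation}
\label{eq:fractional}
f(E)-f(A)\leq\sum_{e\in E}y_e\cdot f_A(e)\qquad\text{for all }A\subseteq E.
\end{equation}
By submodularity, the indicator vector of a cover is a fractional cover. For Set Cover, so is every solution of the standard relaxation, as seen by summing the constraints of the points not covered by $A$.

Fix a finite non-empty set $Y$ of fractional covers, and let $y=y(w)$ minimize $w\cdot y$ over $Y$. We prove both upper bounds relative to $\E[w\cdot y]$. If $Y$ consists of all covers then $w\cdot y=\OPT$, and if it consists of the vertices of the relaxation then $w\cdot y=\mathrm{LP}$. Randomness enters the upper bounds only through the next lemma.

\begin{lemma}
\label{lem:compare}
Let the weights be $\sigma$-random, let $e\in E$, and let $\varphi,\psi$ be non-negative functions of the weights. Suppose that $\int_0^t\varphi\,dx_e\leq\int_0^t\psi\,dx_e$ for every $t>0$ and every choice of the other weights. Then $\E[\varphi]\leq\E[\psi]$ and $\E[y_e\varphi]\leq\E[y_e\psi]$.
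\end{lemma}
\begin{proof}
Fix the other weights. If $h\geq0$ is non-increasing in $x_e$, then each set $\{h>a\}$ is an interval starting at $0$. Integrating over $a$ gives $\int h\varphi\,dx_e\leq\int h\psi\,dx_e$. We apply this to the density of $x_e$, and to the product of this density with $y_e$.

It remains to check that $y_e$ is non-increasing. Let $w'$ be obtained from $w$ by increasing $w(e)$, and let $y'=y(w')$. Adding $w\cdot y\leq w\cdot y'$ and $w'\cdot y'\leq w'\cdot y$ yields $(w'(e)-w(e))(y'_e-y_e)\leq0$.
\end{proof}

\begin{algorithm}[h]
\DontPrintSemicolon
$A\leftarrow\emptyset$\;
\While{$f(A)<f(E)$}{
Among the elements with $f_A(e)>0$, add to $A$ one of minimum \emph{price} $w(e)/f_A(e)$\;
}
Return $A$\;
\caption{$\greedy(E,f,w)$}
\label{alg:greedy}
\end{algorithm}

The prices paid by Algorithm~\ref{alg:greedy} are non-decreasing. They are the reciprocals of the slopes of the value function of \cite{KSS21}. Theorem~\ref{thm:greedy} is the combination of the next two lemmas.

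\begin{lemma}
For $\sigma$-random weights, the output of $\greedy$ satisfies $\E[w(A)]\leq(1+\alpha\ln\Delta)\cdot\E[w\cdot y]$.
\end{lemma}
\begin{proof}
Let $A_\lambda$ consist of the elements selected at price at most $\lambda$. The weight of a selected element is its price times its marginal value. Hence, by \eqref{eq:fractional},
\[
w(A)=\int_0^\infty\big(f(E)-f(A_\lambda)\big)\,d\lambda\leq\sum_{e\in E}y_e\ell_e,
\qquad\text{where }\ell_e=\int_0^\infty f_{A_\lambda}(e)\,d\lambda .
\]
By Lemma~\ref{lem:compare}, it suffices to fix $e$ and the other weights and show that $\int_0^t\ell_e\,dx_e\leq(1+\alpha\ln\Delta)t^p/p$.

Run the algorithm on $E\setminus\{e\}$, and let $m(\lambda)$ be the marginal value of $e$ with respect to the elements selected at price at most $\lambda$. Define
\[
\mu(\lambda)=\sup_{0<a\leq1}a\cdot m(a\lambda),\qquad
\bar g(\lambda)=\lambda\mu(\lambda)=\sup_{\lambda'\leq\lambda}\lambda' m(\lambda').
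\]
These functions do not depend on $w(e)$. If $e\notin A_\lambda$, then the two runs agree up to price $\lambda$, and $w(e)\geq\bar g(\lambda)$. Therefore $f_{A_\lambda}(e)\leq m(\lambda)\cdot\mathbf 1[x_e\geq\bar g(\lambda)^{1/\sigma}]$.

Let $I$ be the interval on which $m\geq1$. On $I$ we have $1\leq m\leq\mu\leq\Delta$. The functions $\ln\bar g$ and $\ln(1/\mu)$ are non-decreasing and sum to $\ln\lambda$, so both are Lipschitz in $\ln\lambda$. It follows that
\begin{align*}
\int_0^t\ell_e\,dx_e
&\leq\int_I m\cdot(t-\bar g^{1/\sigma})_+\,d\lambda
\leq\int_I\bar g\cdot(t-\bar g^{1/\sigma})_+\Big(d\ln\bar g+d\ln\frac1\mu\Big)\\
&\leq\int_0^{t^\sigma}(t-g^{1/\sigma})\,dg+\ln\Delta\cdot\max_{\theta\geq0}\theta^\sigma(t-\theta)
=\frac{t^p}{p}+\alpha\ln\Delta\cdot\frac{t^p}{p}.
\end{align*}
The maximum in the last line is attained at $\theta=\sigma t/p$.
\end{proof}

The matching instance is a noisy version of the classic bad example for greedy.

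\begin{lemma}
Consider Set Cover on the points $\{1,\ldots,\Delta\}$ in which the set of all points has weight $U_0^\sigma$, and the singleton $\{j\}$ has weight $p\alpha U_j^\sigma/j$. Then $\greedy$ satisfies $\E[w(A)]\geq(\alpha-o(1))\ln\Delta\cdot\E[\OPT]$.
\end{lemma}
\begin{proof}
Clearly $\E[\OPT]\leq\E[U_0^\sigma]=1/p$. Extend $U_1,U_2,\ldots$ to an infinite independent sequence, and let $N(\lambda)$ be the number of $j\geq1$ with $p\alpha U_j^\sigma/j\geq\lambda$. This is a sum of independent indicators with mean $\E\lfloor p\alpha U_1^\sigma/\lambda\rfloor\leq\alpha/\lambda$.

Fix a small $\eps>0$. By Chebyshev's inequality, $\lambda N(\lambda)>(1+\eps)\alpha$ with probability at most $\lambda/(\eps^2\alpha)$. Sum this bound over $\lambda=\lambda_0(1+\eps)^{-i}$, $i\geq0$, where $\lambda_0$ is a sufficiently small constant independent of $\Delta$. As $N$ is monotone, with probability at least $1-\eps$ we have
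\begin{equation}
\label{eq:few}
\lambda N(\lambda)\leq(1+\eps)^2\alpha\qquad\text{for all }\lambda\leq\lambda_0.
\end{equation}

Suppose that \eqref{eq:few} holds and $U_0^\sigma>(1+\eps)^2\alpha$. When the lightest remaining singleton has weight $\lambda\leq\lambda_0$, at most $N(\lambda)$ points are uncovered, so the price of the large set exceeds $\lambda$. Thus greedy selects all singletons with $j\geq p\alpha/\lambda_0$. Their total weight has mean $\alpha\ln\Delta-O(1)$ and variance $O(1)$. Since $U_0$ is independent of the other variables,
\[
\E[w(A)]\geq\Big(1-(1+\eps)^{2/\sigma}\cdot\frac\sigma p\Big)\big((1-\eps)\alpha\ln\Delta-O(1)\big).
\]
The first factor tends to $1/p$ as $\eps\to0$, and the lemma follows.
\end{proof}

\section{An Optimal Greedy Based Algorithm}
\label{sec:algorithm}

Let $\gamma$ be the positive root of $\ee^z=1+pz$, and define
\[
s(z)=1-\ee^{-z},\qquad c(z)=\frac{z}{s(z)^p}.
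\]
The derivative of $c$ has the sign of $\ee^z-1-pz$. Hence $c$ decreases on $(0,\gamma]$, and its minimum is $c(\gamma)=1/\kappa$.

Each element $e$ holds an \emph{offer} $\theta$ and a \emph{clock} $z\in(0,\gamma]$, and is selected once $x_e\leq\theta$. Suppose that selecting $e$ now would bring a gain of $g$. Integrated over $x_e$, raising the offer by $d\theta$ earns $g\,d\theta$, while the total cost of an offer $\theta$ is $\theta^p/p$. The following rule keeps the earnings at least $c(z)$ times the cost.

\begin{defn}
Let $\theta,g>0$ and $0<z\leq z'\leq\gamma$, and set $\hat\theta=\max\{\theta,(g/c(z))^{1/\sigma}\}$. Then $\Raise(\theta,z,z',g)$ is the solution $x\geq\hat\theta$ of
\begin{equation}
\label{eq:raise}
c(z)\frac{\hat\theta^p}{p}+g\cdot(x-\hat\theta)-c(z')\frac{x^p}{p}=0.
\end{equation}
\end{defn}

The left side of \eqref{eq:raise} is strictly concave in $x$ and tends to $-\infty$. If $z'>z$, it is positive at $\hat\theta$. If $z'=z$, it vanishes at $\hat\theta$ and its derivative there is non-positive. Thus the solution exists and is unique, and it equals $\hat\theta$ when $z'=z$.

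In the next two lemmas, $0<z_0\leq z_1\leq\ldots\leq z_J\leq\gamma$ and $\theta_0,g_1,\ldots,g_J>0$ are arbitrary, and $\theta_j=\Raise(\theta_{j-1},z_{j-1},z_j,g_j)$. The definition gives
\begin{equation}
\label{eq:gain}
\theta_j\geq\theta_{j-1}\qquad\text{and}\qquad g_j\leq c(z_0)\cdot\theta_j^\sigma .
\end{equation}
The first lemma says that the offers are not too high, and the second that they are not too low.

\begin{lemma}
\label{lem:earn}
Let $G(x)\geq c(z_0)x^\sigma$ on $(0,\theta_0]$, and $G(x)=g_j$ on $(\theta_{j-1},\theta_j]$ for $1\leq j\leq J$. Then $t^p/p\leq\kappa\int_0^tG(x)\,dx$ for every $0<t\leq\theta_J$.
\end{lemma}
\begin{proof}
We show by induction on $j$ that $\int_0^tG\geq c(z_j)t^p/p$ for $t\leq\theta_j$. This suffices, as $c(z_J)\geq1/\kappa$. The case $j=0$ is immediate. For $j\geq1$, let $\hat\theta$ be the intermediate value in the computation of $\theta_j$. On $(\theta_{j-1},\hat\theta]$ we have $g_j\geq c(z_{j-1})x^\sigma$. Hence $\int_0^tG\geq c(z_{j-1})t^p/p\geq c(z_j)t^p/p$ for all $t\leq\hat\theta$. For $t\in[\hat\theta,\theta_j]$,
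\[
\int_0^tG\geq c(z_{j-1})\frac{\hat\theta^p}{p}+g_j(t-\hat\theta)\geq c(z_j)\frac{t^p}{p}.
\]
The last inequality holds because the left side of \eqref{eq:raise} is concave and is non-negative at both ends of this interval.
\end{proof}

\begin{lemma}
\label{lem:loss}
For every $t>0$, it holds that $\sum_{j=1}^Jg_j\,(z_j-z_{j-1})\,(t-\theta_j)_+\leq\gamma\cdot t^p/p$.
\end{lemma}

Lemma~\ref{lem:loss} rests on a differential inequality and an explicit potential function. We prove it in Appendix~\ref{sec:app}.

Algorithm~\ref{alg:main} works in rounds. In round $i$ a unit of value is worth $\lambda_i=\ee^{\eps i}$, where $\eps=1/(2\sqrt{\ln\Delta})\leq\frac12$. The number of rounds is not bounded in terms of $\Delta$, so the round number cannot serve as the clock. Instead, each element keeps a number $\mu_e$ that follows its marginal value downwards, dropping by a factor of at most $\ee^{\eps}$ per round. The clock measures how far $\mu_e$ has dropped.

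\begin{algorithm}[h]
\DontPrintSemicolon
Let $i$ be the largest integer such that $\lambda_if(e)<c(\eps\gamma)\,w(e)$ for all $e\in E$\label{step:start}\;
$A\leftarrow\emptyset$; for all $e\in E$ set $\mu_e\leftarrow f(e)$, $z_e\leftarrow\eps\gamma$, $\theta_e\leftarrow(\lambda_if(e)/c(\eps\gamma))^{1/\sigma}$\;
\While{$f(A)<f(E)$}{
$i\leftarrow i+1$\;
\For{each $e\in E$ in turn, provided that currently $f_A(e)>0$}{
$\mu_e\leftarrow\max\{\ee^{-\eps}\mu_e,\ f_A(e)\}$\;
$z'\leftarrow\eps\gamma+(1-\eps)\gamma\cdot\ln(f(e)/\mu_e)/\ln\Delta$\label{step:clock}\;
$\theta_e\leftarrow\Raise(\theta_e,z_e,z',\lambda_if_A(e))$ and $z_e\leftarrow z'$\;
If $w(e)\leq\theta_e^\sigma$ then $A\leftarrow A\cup\{e\}$\;
}
}
Return $A$\;
\caption{$\breakeven(E,f,w)$}
\label{alg:main}
\end{algorithm}

By submodularity $\mu_e$ never increases, and by integrality $\mu_e\geq1$. So $z_e$ is non-decreasing and stays in $[\eps\gamma,\gamma]$, and all calls to $\Raise$ are valid.

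Suppose the algorithm were started from a smaller integer than the one in Step~\ref{step:start}. It would select nothing and move no clock until it reached that integer, and would then be in the same state. We may therefore regard the rounds as indexed by all of $\mathbb Z$. In this view, the weights influence the run only through the tests $w(e)\leq\theta_e^\sigma$.

\begin{lemma}
\label{lem:main}
For $\sigma$-random weights, $\breakeven$ returns a cover $A$ with $\E[w(A)]\leq(\kappa\ln\Delta+8\sqrt{\ln\Delta})\cdot\E[w\cdot y]$.
\end{lemma}
\begin{proof}
By \eqref{eq:gain}, once $\lambda_i\geq c(\eps\gamma)w_{\max}$ every tested element is selected. At the end of such a round all marginal values are zero, so $A$ is a cover.

Let $A_i$ be the set held at the end of round $i$, with $A_i=A$ after termination, and let $R_i=f(E)-f(A_i)$. Let $G_e$ be the gain $\lambda_if_A(e)$ at the moment $e$ is selected, and $G_e=0$ if it is never selected. Summation by parts and \eqref{eq:fractional} give
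\begin{equation}
\label{eq:account}
\sum_{e\in E}G_e=\sum_{i\in\mathbb Z}\lambda_i(R_{i-1}-R_i)=(\ee^\eps-1)\sum_{i\in\mathbb Z}\lambda_iR_i\leq\ee^\eps\sum_{e\in E}y_e\ell_e,
\end{equation}
where $\ell_e=\sum_i\eps\lambda_if_{A_i}(e)$.

Fix $e$ and the other weights, and consider the possibly infinite run in which $e$ fails all its tests. For each round $i$ in which $e$ is tested, let $g_i$ be its gain and let $\mu_i,z_i,\theta_i$ be its updated variables. Sums below range over these rounds. None of these numbers depends on $x_e$, and the actual run agrees with this run until the first test with $x_e\leq\theta_i$. There is a round $i_0$ such that $z_i=\eps\gamma$ and $c(\eps\gamma)\theta_i^\sigma=g_i=\lambda_if(e)$ for all $i\leq i_0$. We apply Lemmas~\ref{lem:earn} and~\ref{lem:loss} to the sequence starting at $i_0$, passing to the limit if it is infinite.

\paragraph{The selected elements.} We have $G_e=g_i$ for $x_e\in(\theta_{i-1},\theta_i]$, and in particular $G_e\geq c(\eps\gamma)x_e^\sigma$ for $x_e\leq\theta_{i_0}$. If $x_e>\sup_i\theta_i$ then $e$ is not selected. Thus Lemma~\ref{lem:earn} gives $\int_0^tw(e)\mathbf 1[e\in A]\,dx_e\leq\kappa\int_0^tG_e\,dx_e$ for all $t$. By Lemma~\ref{lem:compare},
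\begin{equation}
\label{eq:selected}
\E[w(A)]\leq\kappa\sum_{e\in E}\E[G_e].
\end{equation}

\paragraph{The charges.} Let $\bar g_i=\lambda_i\mu_i$. Then $\bar g_i=\max\{\bar g_{i-1},g_i\}\leq\ee^\eps\bar g_{i-1}$, and $\eps=\ln\frac{\mu_{i-1}}{\mu_i}+\ln\frac{\bar g_i}{\bar g_{i-1}}$. Since $\lambda_if_{A_i}(e)\leq g_i\cdot\mathbf 1[x_e>\theta_i]$, we obtain
\begin{equation}
\label{eq:split}
\ell_e\leq\sum_{i:\,\theta_i<x_e}g_i\ln\frac{\mu_{i-1}}{\mu_i}+\sum_{i:\,\theta_i<x_e}g_i\ln\frac{\bar g_i}{\bar g_{i-1}}.
\end{equation}
By Step~\ref{step:clock} and Lemma~\ref{lem:loss}, the integral of the first sum over $x_e\in(0,t)$ is
\[
\frac{\ln\Delta}{(1-\eps)\gamma}\sum_ig_i(z_i-z_{i-1})(t-\theta_i)_+\leq\frac{\ln\Delta}{1-\eps}\cdot\frac{t^p}{p}.
\]
In the second sum, $g_i\leq\ee^\eps\bar g_{i-1}$ and $\ln a\leq a-1$ show that term $i$ is at most $\ee^\eps(\bar g_i-\bar g_{i-1})$. The sum telescopes, and by \eqref{eq:gain} it is at most $\ee^\eps c(\eps\gamma)\,w(e)$. As $s$ is concave, $s(\eps\gamma)\geq\eps s(\gamma)$, so $c(\eps\gamma)\leq\eps^{-\sigma}c(\gamma)\leq1/(\eps\kappa)$. Applying Lemma~\ref{lem:compare} to \eqref{eq:split}, we conclude that
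\begin{equation}
\label{eq:charges}
\E[y_e\ell_e]\leq\Big(\frac{\ln\Delta}{1-\eps}+\frac{\ee^\eps}{\eps\kappa}\Big)\E[y_ew(e)].
\end{equation}

By \eqref{eq:account}, \eqref{eq:selected} and \eqref{eq:charges}, $\E[w(A)]$ is at most $\E[w\cdot y]$ times
\[
\frac{\ee^\eps}{1-\eps}\,\kappa\ln\Delta+\frac{\ee^{2\eps}}{\eps}\leq(1+5\eps)\kappa\ln\Delta+\frac{\ee}{\eps}\leq\kappa\ln\Delta+8\sqrt{\ln\Delta}.
\]
The first inequality uses $\eps\leq\frac12$, and the second uses $\kappa\leq1$.
\end{proof}

The first round executed has $\lambda_i\geq c(\eps\gamma)w_{\min}/\Delta$. Hence there are $O(\eps^{-1}\ln(\Delta w_{\max}/w_{\min}))$ rounds, each with $O(n)$ oracle calls and operations. Together with Lemma~\ref{lem:main}, this proves Theorem~\ref{thm:main}.

\section{Lower Bounds on the Ratio}
\label{sec:lower}

In this section $w(e)=U_e^\sigma$ and $s_*=s(\gamma)$, so that
\[
1-s_*=\ee^{-\gamma}\qquad\text{and}\qquad s_*^p=\kappa\gamma.
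\]
All three constructions have an integral or fractional cover of size about $n/q$, where $q\approx\ln\Delta/\gamma$. This cover does not depend on the weights, so its expected weight is about $n/(pq)$. In contrast, any cover that can be found has about $s_*n$ elements or more. By the next lemma, the resulting gap is $s_*^pq\approx\kappa\ln\Delta$.

\begin{lemma}
\label{lem:heavy}
For any $t\in[0,1]$, with probability at least $1-n^{-1/3}$ every $S\subseteq E$ with $|S|\geq tn$ satisfies $w(S)\geq nt^p/p-n^{2/3}$.
\end{lemma}
\begin{proof}
We have $w(S)\geq t^\sigma|S|-\sum_{e\in E}(t^\sigma-w(e))_+$. The terms of the sum are independent, lie in $[0,1]$, and have mean $t^p-t^p/p$. The claim follows from Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
For an integer $q$, let $n=q^8$ and $M=(n^2+1)\ee^{\gamma q}$. Take the largest $q$ with $M\leq\Delta$, so that $q=(1-o(1))\ln\Delta/\gamma$. Let $\eta=1/q$ and $T=1-\eta$, and let $P\subseteq E$ be a uniformly random set of size $n/q$. For $S\subseteq E$ define $u=|S\cap P|/|P|$ and $v=|S\setminus P|/|E\setminus P|$. Then $m=\eta u+(1-\eta)v$ equals $|S|/n$. Define
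\[
H(u,v)=\begin{cases}
(T-m)_+^q & u\leq v+\eta,\\
(T-u+\eta-\eta^2)_+\cdot(T-v-\eta^2)_+^{q-1} & u\geq v+\eta.
\end{cases}
\]
On the line $u=v+\eta$, all three expressions in parentheses equal $T-v-\eta^2$. Hence $H$ is continuous and non-increasing. Where $H>0$, the gradients of the two pieces also agree on this line, and all second partial derivatives of both pieces are non-negative. Where $H=0$, its right partial derivatives vanish. Thus both right partial derivatives of $H$ are non-positive and non-decreasing in both variables. Consequently $F(S)=T^q-H(u,v)$ is monotone and submodular, with $F(\emptyset)=0$ and $F(P)=T^q$.

To obtain integer values, set
\[
f(S)=\min\big\{\lfloor M\cdot F(S)\rfloor+|S|(2n-|S|),\ \lfloor MT^q\rfloor\big\}.
\]
Rounding changes a second difference by less than $2$, while the second differences of $|S|(2n-|S|)$ equal $-2$. Truncation preserves monotone submodularity. So $f$ is a valid function with $f(e)\leq M\leq\Delta$. The set $P$ is a cover, and therefore $\E[\OPT]\leq n/(pq)$.

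Call $S$ \emph{balanced} if $u\leq v+\eta$. The value of a balanced set depends only on its size. If $S$ is balanced and $|S|\leq(s_*-\eta)n$, then $H\geq\ee^{-\gamma q}$ and $f(S)\leq MT^q-1$, so $S$ is not a cover. An unbalanced set has $u-m>\eta/2$. By Hoeffding's inequality for sampling without replacement, a fixed set is unbalanced with probability at most $\exp(-|P|\eta^2/2)=\exp(-q^5/2)$.

Fix the weights and the random bits of an algorithm, and answer its queries as if all sets were balanced. The queries and the output then form at most $2^{q^4}+1$ sets that do not depend on $P$. With probability $1-o(1)$ all of them are balanced, in which case this is the true run. The output is then a balanced cover, and so has more than $(s_*-\eta)n$ elements. By Lemma~\ref{lem:heavy} and averaging, for some $P$ the expected weight of the output is at least $(1-o(1))\kappa\gamma n/p\geq(\kappa-o(1))\ln\Delta\cdot\E[\OPT]$.
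\end{proof}

For Set Cover, we identify a point with the collection of elements of $E$ that cover it. The next lemma turns a distribution of points into an instance with small sets.

\begin{lemma}
\label{lem:sample}
Let $126k\ee^{\gamma k}\leq\Delta$ and let $n$ be sufficiently large. Let $Z$ be a random non-empty subset of $E$ of size at most $k$. Suppose that $\Pr[e\in Z]\leq k/n$ for all $e\in E$, and that
\begin{equation}
\label{eq:miss}
\Pr[Z\cap S=\emptyset]\geq\tfrac12\ee^{-\gamma k}\qquad\text{whenever }|S|\leq s_*n.
\end{equation}
Draw $\lceil20n\ee^{\gamma k}\rceil$ independent copies of $Z$ as points, and delete all points covered by an element that covers more than $\Delta$ of them. With probability at least $0.98$, every cover of the remaining points has more than $s_*n$ elements.
\end{lemma}
\begin{proof}
A fixed $S$ with $|S|\leq s_*n$ misses at least $10n$ points in expectation. By the Chernoff bound, it misses at least $5n$ points except with probability $\ee^{-5n/4}$. By a union bound, with probability $1-o(1)$ this holds for all such $S$.

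An element covers at most $21k\ee^{\gamma k}\leq\Delta/6$ points in expectation. So, given one point, each of its elements covers $\Delta$ or more other points with probability at most $2^{-\Delta}$. The expected number of deleted points is therefore at most $21nk\ee^{\gamma k}2^{-\Delta}\leq n/100$. With probability at least $0.99$ at most $n$ points are deleted, and then each $S$ as above still misses a point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
The upper bound is Lemma~\ref{lem:main}, with $Y$ the set of vertices of the relaxation. For the lower bound, take the largest $k$ allowed by Lemma~\ref{lem:sample}, so that $k=(1-o(1))\ln\Delta/\gamma$. A uniformly random $k$-subset $Z$ satisfies its hypotheses for large $n$. Fix an instance for which the conclusion holds. The vector with all entries $1/k$ is feasible, so $\E[\mathrm{LP}]\leq n/(pk)$. By Lemma~\ref{lem:heavy}, $\E[\OPT]\geq(1-o(1))\kappa\gamma n/p$.
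\end{proof}

A \emph{unique game} consists of a bipartite graph with sides $\mathcal U,\mathcal V$ and a permutation $\pi_{uv}$ of $\{1,\ldots,N\}$ for each edge. A labeling $L$ satisfies the edge $uv$ if $\pi_{uv}(L(v))=L(u)$. The Unique Games Conjecture \cite{Kh02} asserts that for every $\zeta>0$ there is an $N$ for which it is NP-hard to distinguish between the following cases: some labeling satisfies a $1-\zeta$ fraction of the edges, or none satisfies more than a $\zeta$ fraction. One may assume that all vertices in $\mathcal V$ have the same degree \cite{KR08}.

For a finite set $\Omega$ and $F:\Omega^N\to[0,1]$, let $F=\sum_IF^I$ be the Efron--Stein decomposition under the uniform measure. Define $\Inf^{\leq d}_j(F)=\sum_{I\ni j,\,|I|\leq d}\|F^I\|_2^2$. Each of these influences is convex in $F$ and is at most $1$, and their sum over $j$ is at most $d$. We use the following theorem of Mossel \cite{Mo10}, in a special case of the form stated in \cite{AM09}.

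\begin{lemma}
\label{lem:mossel}
Let $\nu$ be a pairwise independent distribution on $\Omega^k$ with uniform marginals and full support. For every $\xi>0$ there are $\tau>0$ and $d$ such that the following holds for every $N$. Draw $a^1,\ldots,a^k\in\Omega^N$ so that the columns $(a^1_j,\ldots,a^k_j)$ are independent samples of $\nu$. If $F:\Omega^N\to[0,1]$ satisfies $\Inf_j^{\leq d}(F)\leq\tau$ for all $j$, then $\E\big[\prod_{i=1}^kF(a^i)\big]\geq(\E F)^k-\xi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 3]
Let $q$ be the largest prime such that $k=q+1$ satisfies $126k\ee^{\gamma k}\leq\Delta$. By the prime number theorem, $q=(1-o(1))\ln\Delta/\gamma$. Hence there is a constant $\eps>0$ such that, for large $\Delta$,
\begin{equation}
\label{eq:room}
(1+\eps)(\kappa-\delta)\ln\Delta\leq(1-2\eps)\kappa\gamma q.
\end{equation}

Let $\Omega=\mathbb F_q$ and $\eta=\eps/(4200q\ee^{\gamma k})$. With probability $1-\eta$, a sample of $\nu$ lists the slope and the $q$ values of a uniformly random affine function $\mathbb F_q\to\mathbb F_q$. Otherwise it is uniform in $\Omega^k$. Any two entries of the list determine the affine function, so $\nu$ is pairwise independent with uniform marginals. Moreover, the list always contains a zero, since an affine function with non-zero slope has a root. Take $\tau$ and $d$ from Lemma~\ref{lem:mossel} for $\xi=\ee^{-\gamma k}/4$, and let $\zeta=\min\{\eta/k,\ \xi\tau^2/(4d)\}$.

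Given a unique game, let $E=\mathcal V\times\Omega^N$. To draw a point, choose $u\in\mathcal U$ with probability proportional to its degree, independent random neighbors $v_1,\ldots,v_k$ of $u$, and $a^1,\ldots,a^k$ as in Lemma~\ref{lem:mossel}. Set
\[
Z=\{(v_i,\ a^i\circ\pi_{uv_i})\mid1\leq i\leq k\},\qquad\text{where }(a\circ\pi)_j=a_{\pi(j)}.
\]
Each of these $k$ elements is uniform in $E$. We sample and delete points as in Lemma~\ref{lem:sample}. This takes polynomial time and yields sets of size at most $\Delta$.

\paragraph{Case 1: some labeling $L$ satisfies a $1-\zeta$ fraction of the edges.} The set $S=\{(v,a)\mid a_{L(v)}=0\}$ has size $n/q$. It meets $Z$ whenever all edges $uv_i$ are satisfied and column $L(u)$ contains a zero. This fails with probability at most $k\zeta+\eta\leq2\eta$. So the expected number of uncovered points is at most $42n\ee^{\gamma k}\eta=\eps n/(100q)$. We cover each of them by one additional element. With probability at least $0.99$, the instance therefore has a cover of size at most $(1+\eps)n/q$.

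\paragraph{Case 2: no labeling satisfies more than a $\zeta$ fraction of the edges.} We verify \eqref{eq:miss}. Let $|S|\leq s_*n$. For $v\in\mathcal V$ define $F_v(a)=\mathbf 1[(v,a)\notin S]$, and for $u\in\mathcal U$ let $F_u(a)$ be the average of $F_v(a\circ\pi_{uv})$ over the neighbors $v$ of $u$. Then
\[
\Pr[Z\cap S=\emptyset]=\E_u\,\E\Big[\prod_{i=1}^kF_u(a^i)\Big]\qquad\text{and}\qquad\E_u[\E F_u]\geq\ee^{-\gamma}.
\]
Call $u$ \emph{influential} if $\Inf_j^{\leq d}(F_u)>\tau$ for some $j$. We bound the probability of this event by the usual decoding \cite{KKMO07}. Label an influential $u$ with such a $j$. Label $v$ with a random coordinate whose influence in $F_v$ is at least $\tau/2$, if one exists; there are at most $2d/\tau$ such coordinates. By convexity, $\pi_{uv}^{-1}(j)$ is one of them for at least a $\tau/2$ fraction of the neighbors $v$ of $u$. It follows that $\zeta\geq\Pr[u\text{ is influential}]\cdot\tau^2/(4d)$, so $u$ is influential with probability at most $\xi$. By Lemma~\ref{lem:mossel} and Jensen's inequality,
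\[
\Pr[Z\cap S=\emptyset]\geq\E_u\big[(\E F_u)^k\big]-2\xi\geq\ee^{-\gamma k}-2\xi=\tfrac12\ee^{-\gamma k}.
\]
By Lemma~\ref{lem:sample}, with probability at least $0.98$ every cover has more than $s_*n$ elements.

\medskip
Now suppose an algorithm has ratio $(\kappa-\delta)\ln\Delta$. Run it $O(1/\eps)$ times on the instance with fresh random weights, generating the digits of the $U_e$ as they are read. Accept if some run returns a cover with at most $s_*n$ elements. In Case 2 we accept with probability at most $0.02$. In Case 1, when the small cover exists, \eqref{eq:room} bounds the expected weight of each output by $(1-2\eps)\kappa\gamma n/p$. By Markov's inequality, with probability at least $\eps$ this weight is below $(1-\eps)s_*^pn/p$. By Lemma~\ref{lem:heavy}, each run then leads to acceptance with probability at least $\eps-o(1)$. Thus we distinguish the two cases with bounded error, and the conjecture implies $NP\subseteq BPP$.
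\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:loss}}
\label{sec:app}

Fix $t>0$. For $0<z\leq\gamma$ and $r>0$ define
\[
\beta(z)=\ee^z(1+pz-\ee^z),\qquad
\Psi(z,r)=\beta(z)\int_0^r\rho^{\sigma-1}\big(t-\rho\,s(z)\big)_+\,d\rho .
\]
We have $\beta\geq0$ on $(0,\gamma]$ and $\beta(\gamma)=0$. Thus $\Psi$ is non-negative, is non-decreasing in $r$, and vanishes at $z=\gamma$. It is also continuously differentiable. Let $a(z)=\ee^z(2\ee^z-2-pz)$, which is non-negative because $p\leq2$. We begin with a pointwise bound.

\begin{lemma}
\label{lem:potential}
Let $Q(z,r)=r^\sigma\ee^z(t-rs(z))_+-\partial_z\Psi(z,r)$. Then $Q(z,r)\leq a(z)\,t^p/(\sigma p)$.
\end{lemma}
\begin{proof}
Direct differentiation gives
\[
\beta'=\ee^z(1+p+pz)-2\ee^{2z},\qquad(\beta s)'=\ee^z(2+p+pz)-2\ee^{2z}-p.
\]
Hence $\sigma\ee^z-\beta'=a$ and $ps\,\ee^z-(\beta s)'=a$. If $rs\leq t$, then $\Psi=\beta\,tr^\sigma/\sigma-\beta s\,r^p/p$, and so
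\[
Q=\frac{tr^\sigma}{\sigma}\big(\sigma\ee^z-\beta'\big)-\frac{r^p}{p}\big(ps\,\ee^z-(\beta s)'\big)
=a\cdot\Big(\frac{tr^\sigma}{\sigma}-\frac{r^p}{p}\Big)\leq a\cdot\frac{t^p}{\sigma p}.
\]
The inequality holds since the last expression in parentheses is maximized at $r=t$. If $rs>t$ then $Q(z,r)=Q(z,t/s)$. Indeed, the first term of $Q$ vanishes at both points, and the range $\rho>t/s$ contributes nothing to $\partial_z\Psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Appending a step does not decrease the sum, so we may assume that $z_J=\gamma$. For $z\in(z_{j-1},z_j]$ define
\[
g(z)=g_j\qquad\text{and}\qquad\theta(z)=\Raise(\theta_{j-1},z_{j-1},z,g_j).
\]
Here the left side of \eqref{eq:raise} is concave and is positive at $\hat\theta$, so its derivative at the root is negative. That is, $g<c(z)\theta(z)^\sigma$. By the implicit function theorem, $\theta$ is smooth on $(z_{j-1},z_j)$ and satisfies
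\begin{equation}
\label{eq:ode}
(c\,\theta^p)'=p\,g\,\theta' .
\end{equation}
Equivalently, $(c\,\theta^\sigma-g)\theta'=-c'\theta^p/p$, which shows that $\theta'>0$. At the points $z_j$ the function $\theta$ can only jump upwards. Since $\theta(z)\leq\theta_j$ on $(z_{j-1},z_j]$, it suffices to prove that
\begin{equation}
\label{eq:goal}
p\int_{z_0}^\gamma g\cdot(t-\theta)_+\,dz\leq\gamma\,t^p.
\end{equation}

Let $r=\theta/s$. Then $\theta'=r\ee^{-z}+sr'$ and $c\,\theta^p=zr^p$, so \eqref{eq:ode} reads $pg\theta'=r^p+pzr^\sigma r'$. Using $s\ee^z+\beta\ee^{-z}=pz$, we get
\[
\big(r^\sigma\ee^z+\beta r^{\sigma-1}r'\big)\theta'=r^p+pzr^\sigma r'+\beta s\,r^{\sigma-1}(r')^2\geq pg\theta'.
\]
Divide by $\theta'$ and multiply by $(t-\theta)_+=(t-rs)_+$. On each interval $(z_{j-1},z_j)$ this yields
\[
pg\cdot(t-\theta)_+\leq r^\sigma\ee^z(t-rs)_++r'\,\partial_r\Psi=Q(z,r(z))+\frac{d}{dz}\Psi(z,r(z)).
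\]
The function $\Psi(z,r(z))$ starts at a non-negative value, can only jump upwards, and ends at $0$. Hence the integrals of its derivative over the intervals sum to at most $0$. By Lemma~\ref{lem:potential}, the left side of \eqref{eq:goal} is therefore at most $\frac{t^p}{\sigma p}\int_0^\gamma a(z)\,dz$. Finally, $\ee^\gamma=1+p\gamma$ gives
\[
\int_0^\gamma a(z)\,dz=(\ee^\gamma-1)^2-p\big(\gamma\ee^\gamma-\ee^\gamma+1\big)=p^2\gamma^2-p\big(\gamma+p\gamma^2-p\gamma\big)=\sigma p\gamma,
\]
and \eqref{eq:goal} follows.
\end{proof}

\end{document}
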